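# Stability of Graph-Time Convolutional Autoencoders on the Directed Line: Sharp Thresholds in the Downsampling Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We sharpen the stability theorem for graph-time convolutional autoencoders (GTConvAEs), whose constant grows as $\sqrt{NT}$ for $N$ nodes and $T$ time samples. We consider symmetric spatial shifts, the directed line in time, a non-vanishing temporal coupling, and filters normalized in operator norm over a spectral interval. Let $q$ be the total ratio of the encoder's pure downsampling. For $q\ge3$, we prove a non-asymptotic bound that is linear in $T$, independent of $N$ and of the filter order, and needs no integral Lipschitz assumption. Adding that assumption lowers the first-order constant to $O(\log T)$. For single-feature ReLU models on the Cartesian product, with $T\ge2q$ and integral Lipschitz constant at least one, we determine the optimal first-order constant up to factors depending on $q$. It is infinite for $q=1$, finite for $q=2$ only under the integral Lipschitz assumption, and always finite for $q\ge3$. We also show that the factor $q^{-1/2}$ in the earlier theorem fails for pure downsampling. We recover it for mean pooling when the filter conditions hold on a window two samples longer.

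## 1 Introduction

Autoencoders for time series on networks are often deployed on a graph that differs from the training graph. A stability bound limits the resulting change in the output. To be useful on large networks, it should not deteriorate with the number of nodes, and it should identify the parts of the architecture that provide the robustness.

Gama, Bruna and Ribeiro [2] proved that graph neural networks with integral Lipschitz filters are stable to relative perturbations. Their constant contains $1+\delta\sqrt N$, where $\delta$ measures eigenvector misalignment. This term passed to spatiotemporal models [3, 4] and remains in use [5]. For the GTConvAE, Sabbaqi, Taormina, Hanjalic and Isufi [1, Theorem 1] state the bound

$$
(L_e+L_d)\,r^{-L_e/2}\,\epsilon\,\Delta\,F^{L_e+L_d-1}\|\mathbf x\|,\qquad
\Delta=2C(s_{01}+s_{11}\lambda_{T,\max})(1+\delta\sqrt{NT}). \tag{1}
$$

Here $L_e,L_d$ are the encoder and decoder depths, $r$ is the sampling rate, $F$ the width, $C$ the integral Lipschitz constant, and $\epsilon$ the perturbation size. The proof discards terms of order $\epsilon^2$. It also diagonalizes the temporal shift, so it does not cover the directed line used in all the experiments of [1].

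Bounds without an explicit $N$ are available in terms of seminorms of the filter coefficients [6–8] or the Frobenius norm of the perturbation [8]. The former can grow with the filter order and the latter with $N$. In operator norm, Aleksandrov and Peller [9] show that a scalar Lipschitz function loses a factor $\log N$, and that this is sharp. Further smoothness removes the loss [10], but it enters as an additional assumption on the filter.

In this paper, we show that the autoencoder supplies this smoothness itself. On the directed line, a longer time window exposes higher derivatives of the filter. Hence a filter that is bounded on one window is smooth in the spatial frequency on shorter windows. Downsampling ensures that only shorter windows affect the output.

We make two contributions. First, for a non-vanishing temporal coupling and $q=r^{L_e}\ge2$, we prove bounds free of $N$, $\delta$ and the filter order. For $q\ge3$ they need only normalized filters. Second, we prove matching lower bounds for single-feature ReLU models on the Cartesian product with $T\ge 2q$. The optimal first-order constants are as follows.

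| Total ratio | Normalized filters | Also integral Lipschitz (fixed $C\ge1$ and $q$) |
|---|---|---|
| $q=1$ | $\infty$ | $\infty$ |
| $q=2$ | $\infty$ | $\Theta(\log T)$ |
| $q\ge3$ | $\Theta(T)$ | $\Theta(\log T)$ |

Our tools are the Schur multiplier methods of [9–11]. What is new, to our knowledge, is the smoothing effect of downsampling and the resulting thresholds.

Section 2 describes the model, Section 3 states the stability bounds, and Section 4 shows their optimality. Section 5 concludes, and the appendices contain the proofs.

## 2 Graph-Time Convolutional Autoencoders

We use the architecture of [1]. Norms are Euclidean for signals and spectral for matrices, and $\ln_+=\max\{\ln,0\}$.

### 2.1 Product graph representation

Let $S\in\mathbb R^{N\times N}$ be a symmetric spatial shift. The temporal shift on $m$ samples is the delay matrix $J_m$, with ones on its first subdiagonal. The parametric product graph and a filter of order $K$ are

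$$
S_\diamond=\sum_{i,j\in\{0,1\}}s_{ij}\,J_m^i\otimes S^j,\qquad h(S_\diamond)=\sum_{k=0}^Kh_kS_\diamond^k,
$$

with real $s_{ij}$ and $h_k$.

### 2.2 Encoder and decoder

The encoder and the decoder have $L_e$ layers each. We write $L=2L_e$ and $q=r^{L_e}$, and take $T$ to be a multiple of $q$. Layer $\ell$ applies an $F_\ell\times F_{\ell-1}$ filter bank to sequences of length $T_\ell$, resamples in time, and applies a pointwise 1-Lipschitz function $\sigma$ with $\sigma(0)=0$. We have $F_0=F_L=1$ and $F_\ell\le F$.

An encoder layer resamples by summarizing each block of $r$ consecutive samples. *Pure downsampling* keeps the first sample of the block. A decoder layer moves sample $t$ to position $rt$ and fills the other positions with zeros. Thus $T_1=T$ and $T_\ell\le T/r$ for $\ell\ge2$. We denote the output by $\Phi(\mathbf x;S)$.

## 3 Stability Analysis

We compare $S$ with a symmetric shift $\hat S$. As in [1, 2], a relative perturbation has the form

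$$
\hat S=S+SE+ES,\qquad E=E^\top,\quad\|E\|\le\epsilon. \tag{2}
$$

Throughout, both spectra lie in a closed interval $\mathcal I\subseteq[-1,1]$ that contains $0$ and has length at least one. This is only a choice of scale, which $s_{01}$ and $s_{11}$ absorb.

### 3.1 Spatiotemporal frequency response

Put $a(\lambda)=s_{00}+s_{01}\lambda$ and $b(\lambda)=s_{10}+s_{11}\lambda$. If $P_\lambda$ are the spectral projections of $S$, then

$$
h(S_\diamond)=\sum_\lambda G_m(\lambda)\otimes P_\lambda,\qquad G_m(\lambda)=h\big(a(\lambda)I+b(\lambda)J_m\big). \tag{3}
$$

Since $J_m$ cannot be diagonalized for $m\ge2$, we place the filter conditions on the matrix response $G_m$.

**Definition 1.** A filter is *integral Lipschitz on window $W$* with constant $C\in(0,\infty]$ if
$$|\lambda+\mu|\,\|G_W(\lambda)-G_W(\mu)\|\le2C|\lambda-\mu|\qquad\text{for all distinct }\lambda,\mu\in\mathcal I .$$
The value $C=\infty$ imposes no condition.

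**Definition 2.** A filter is *normalized on window $W$* if $\|G_W(\lambda)\|\le1$ for all $\lambda\in\mathcal I$.

For a unitarily diagonalizable temporal shift, these are the conditions of [1] at each fixed temporal frequency, imposed on the interval $\mathcal I$. Both pass to shorter windows, since $G_m$ is a leading block of $G_W$ for $m\le W$. Both hold on every window if the scalar response $h(a(\lambda)+b(\lambda)z)$ satisfies them for all $|z|=1$, because $\|\phi(J_W)\|\le\max_{|z|=1}|\phi(z)|$ for polynomials $\phi$.

We call the temporal coupling *non-vanishing* if $b$ has no zero in $\mathcal I$, and then set

$$
\kappa=\frac{|s_{01}|+|s_{11}|}{\min_{\mathcal I}|b|}.
$$

This covers every coupling with $|s_{10}|>|s_{11}|$, including the Cartesian product, for which $\kappa=1$. We assume $\kappa>0$, since otherwise $\Phi$ does not depend on $S$.

### 3.2 Stability result

Define $\Lambda(M)=\min\{C,M\}\,\big(3+\ln_+(M/C)\big)$. The following theorem is proved in Appendix A.

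**Theorem 1.** *Consider a GTConvAE on the directed line with non-vanishing temporal coupling and pure downsampling. Let its filters have arbitrary order and satisfy Definitions 1 and 2 on window $T$.*

*(a) If $q\ge3$, then every symmetric $\hat S$ with spectrum in $\mathcal I$ satisfies, even for $C=\infty$,*
$$
\|\Phi(\mathbf x;S)-\Phi(\mathbf x;\hat S)\|\le52\,\kappa T\,F^{L-1}\,\|\hat S-S\|\,\|\mathbf x\|. \tag{4}
$$

*(b) If $q\ge3$ and $\hat S$ has the form (2), then*
$$
\|\Phi(\mathbf x;S)-\Phi(\mathbf x;\hat S)\|\le LF^{L-1}\big(24\,\Lambda(\kappa T)\,\epsilon+26\,\kappa T\epsilon^2\big)\|\mathbf x\|. \tag{5}
$$

*(c) If $q=2$ and $C<\infty$, then (5) holds with two changes. In $\Lambda$, $\ln_+$ is replaced by $|\ln|$. The coefficient of $\epsilon^2$ may depend on the filters, the coupling and $T$, but not on the graph.*

Bound (5) replaces $1+\delta\sqrt{NT}$ by a logarithm of $T$. Bound (4) also removes the integral Lipschitz assumption and the factor $L$, and it allows arbitrary symmetric perturbations of any size. For $r=2$, two encoder layers already give $q\ge3$. Both bounds improve when the temporal weight $|b|$ grows relative to the spatial weights, an effect that (1) does not show.

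The same proof covers other summary functions and temporal graphs.

**Corollary 1.** *Let the summary function $\mathbb R^r\to\mathbb R$ be $\gamma$-Lipschitz and vanish at $0$.*

*(i) Consider the directed line with non-vanishing temporal coupling and $r\ge2$. If Definitions 1 and 2 hold on window $T+2$, then (4) and (5) hold with an additional factor $\gamma^{L_e}$, and with $T+1$ in place of $T$ in (5).*

*(ii) Consider any temporal graphs, any coupling and any $r\ge1$. Suppose that Definitions 1 and 2 hold with each layer's temporal shift in place of $J_W$, and that the responses have degree at most $d\ge1$ in $\lambda$. Then (5) holds with an additional factor $\gamma^{L_e}$ and with $2d^2$ in place of $\kappa T$.*

Pure downsampling and max pooling have $\gamma=1$. Mean pooling has $\gamma=r^{-1/2}$, which gives the factor $r^{-L_e/2}$. In (ii) we can always take $d=K$. On the directed line with $s_{01}=0$, which includes the Kronecker product, we can take $d=T$. Part (ii) is a routine degree estimate in the spirit of [10], included to cover the remaining temporal graphs of [1].

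## 4 Optimality Results

### 4.1 The optimal constant

Take the Cartesian product ($s_{01}=s_{10}=1$, $s_{00}=s_{11}=0$), $\mathcal I=[-1,1]$, $F=1$, ReLU activations and pure downsampling. Define

$$
\Gamma=\sup\ \limsup_{\epsilon\downarrow0}\ \epsilon^{-1}\big\|\Phi(\mathbf x;S)-\Phi\big(\mathbf x;S+\epsilon(SE+ES)\big)\big\|.
$$

The supremum is over all $N$, all symmetric $S$ with $\|S\|<1$, all symmetric $E$ with $\|E\|\le1$, all unit inputs, and all filters satisfying Definitions 1 and 2 on window $T$.

**Theorem 2.** *Let $1\le C\le\infty$ and $T\ge2q$. Up to factors depending only on $q$,*
$$
\Gamma\asymp
\begin{cases}
\infty, & q=1,\\
\min\{C,T\}\,\big(1+|\ln(T/C)|\big), & q=2,\\
\min\{C,T\}\,\big(1+\ln_+(T/C)\big), & q\ge3.
\end{cases}
$$
*Moreover, $\Gamma\ge\min\{C,T\}/20$ for every $q$. For $C=\infty$ and $q\ge3$, we have $T/20\le\Gamma\le104\,T$.*

Hence both thresholds in Theorem 1 are exact, and (4) is optimal up to an absolute constant in this setting. The next result shows that Theorem 1 has no analogue for undirected or cyclic temporal graphs.

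**Proposition 1.** *In the definition of $\Gamma$, replace $J_T$ by any real normal matrix. Then $\Gamma=\infty$ for every $r$ and every $C\ge1$.*

Both results are proved in Appendix B.

### 4.2 The sampling factor

Bound (1) is false as stated. Take $s_{01}=1$, all other $s_{ij}=0$, $F=L_e=L_d=1$ and ReLU activations. Let $S$ be a normalized adjacency matrix, with $Sv=v$ for a nonnegative unit vector $v$. Use $h(\lambda)=\lambda$ in the encoder and $h=1$ in the decoder, so that $C=1$. Let $E=-\epsilon I$ with $0<\epsilon<1/2$, so that $\delta=0$. Let the input equal $v$ at the first instant and zero afterwards.

The output changes by exactly $2\epsilon$, whereas (1) equals $4\epsilon/\sqrt r$. This is a contradiction for $r\ge5$. The proof in [1] assumes that pure downsampling shrinks norms by $\sqrt r$, which fails for signals supported on the retained samples.

## 5 Conclusion

On the directed line with non-vanishing temporal coupling, pure downsampling stabilizes a GTConvAE by discarding the samples that depend on the roughest part of the filter. One discarded sample removes the dependence on the graph size for integral Lipschitz filters, and two remove it for all normalized filters. We proved optimality for single-feature ReLU models on the Cartesian product. We did not improve the width factor $F^{L-1}$. The optimal dependence on depth and on $q$ for finite $C$, and the optimal rates for other couplings, remain open.

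## References

[1] M. Sabbaqi, R. Taormina, A. Hanjalic, E. Isufi. Graph-time convolutional autoencoders. *Learning on Graphs Conference*, PMLR 198, 2022.

[2] F. Gama, J. Bruna, A. Ribeiro. Stability properties of graph neural networks. *IEEE Trans. Signal Process.* 68, 2020.

[3] S. Hadou, C. I. Kanatsoulis, A. Ribeiro. Space-time graph neural networks. *ICLR*, 2022.

[4] M. Sabbaqi, E. Isufi. Graph-time convolutional neural networks: Architecture and theoretical analysis. arXiv:2206.15174.

[5] M. Schmidt, G. Mateos. Stabilizing filters for graph signal generation. arXiv:2610.28318.

[6] R. Levie, E. Isufi, G. Kutyniok. On the transferability of spectral graph filters. arXiv:1901.10524.

[7] H. Kenlay, D. Thanou, X. Dong. Interpretable stability bounds for spectral graph filters. *ICML*, 2021.

[8] C. Koke. Limitless stability for graph convolutional networks. arXiv:2301.11443.

[9] A. B. Aleksandrov, V. V. Peller. Estimates of operator moduli of continuity. arXiv:1104.3553.

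[10] A. B. Aleksandrov, V. V. Peller. Operator Lipschitz functions. arXiv:1611.01593.

[11] A. B. Aleksandrov, V. V. Peller. Functions of self-adjoint operators under relatively bounded and relatively trace class perturbations. Relatively operator Lipschitz functions. arXiv:2411.01901.

[12] S. Petermichl. Dyadic shifts and a logarithmic estimate for Hankel operators with matrix symbol. *C. R. Acad. Sci. Paris Sér. I* 330, 2000.

## A Stability proof

After two lemmas, we treat a single filter, then the encoder, and then the full model. We write $\Psi[\lambda,\mu]=(\Psi(\lambda)-\Psi(\mu))/(\lambda-\mu)$, with $\Psi[\lambda,\lambda]=\Psi'(\lambda)$.

**Lemma 1.** *If the temporal coupling is non-vanishing, then for every filter, $m\ge1$ and $\lambda\in\mathcal I$,*
$$
\|G_m'(\lambda)\|\le\kappa m\,\|G_{m+1}(\lambda)\|,\qquad\|G_m''(\lambda)\|\le\kappa(m+1)\,\|G'_{m+1}(\lambda)\|.
$$

*Proof.* Let $Z=\operatorname{diag}(0,\dots,m)-\frac m2I$ and $J=J_{m+1}$. From $ZJ-JZ=J$ we get $Z\phi(J)-\phi(J)Z=J\phi'(J)$ for every polynomial $\phi$. The lower left $m\times m$ block of the right side is $\phi'(J_m)$, and $\|Z\|=m/2$. Hence
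$$
\|\phi'(J_m)\|\le m\,\|\phi(J_{m+1})\|. \tag{6}
$$

Fix $\lambda$, and put $p(z)=s_{01}+s_{11}z$ and $\phi_k(z)=p(z)^kh^{(k)}(a+bz)$. Then $G_m^{(k)}(\lambda)=\phi_k(J_m)$. Differentiation in $z$ gives
$$
b\phi_1=p\phi_0',\qquad b\phi_2=p\phi_1'-s_{11}\phi_1.
$$
Evaluate at $J_m$ and use (6), $\|p(J_m)\|\le|s_{01}|+|s_{11}|$, and $\|\phi_1(J_m)\|\le\|\phi_1(J_{m+1})\|$. ∎

For a matrix-valued kernel $k$ on $\mathcal I^2$, let $\|k\|_*$ be the supremum of
$$
\Big\|\sum_{\lambda,\mu}k(\lambda,\mu)\otimes\hat P_\lambda XP_\mu\Big\|.
$$
Here $\|X\|\le1$, and $\hat P_\lambda,P_\mu$ are the spectral projections of two symmetric matrices of any common size with spectra in $\mathcal I$. If $k(\lambda,\mu)=\int A(\lambda,u)B(\mu,u)\,du$, then
$$
\|k\|_*\le\sup_\lambda\Big(\int\|A(\lambda,u)\|^2du\Big)^{1/2}\sup_\mu\Big(\int\|B(\mu,u)\|^2du\Big)^{1/2}. \tag{7}
$$
Indeed, the sum equals $\int\mathcal A(u)(I\otimes X)\mathcal B(u)\,du$ with $\mathcal A=\sum A(\lambda,\cdot)\otimes\hat P_\lambda$ and $\mathcal B=\sum B(\mu,\cdot)\otimes P_\mu$. The operators $\int\mathcal A\mathcal A^*$ and $\int\mathcal B^*\mathcal B$ are block diagonal, so Cauchy–Schwarz gives (7).

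The next lemma is a matrix-valued form of the logarithmic estimates in [9, 10], with explicit constants. Its proof averages Haar-type kernels, an idea used in [12].

**Lemma 2.** *Let $\Psi$ be a matrix polynomial with $\|\Psi^{(j)}\|\le A_j$ on $\mathcal I$, where $A_j>0$ for $j=0,1,2$. Then*
$$
\|\Psi[\cdot,\cdot]\|_*\le A_1\big(10+4\ln_+(2A_0A_2/A_1^2)\big).
$$

*Proof.* Let $\varphi=\mathbf 1_{[-1,1]}$ and $\psi=\varphi\cdot\operatorname{sgn}$, and define
$$
\varrho(s)=\int\psi(v)\varphi(v-s)\,dv,\qquad\chi(s)=\int(1-|v|)_+\,\varphi(v-s)\,dv.
$$
The function $\varrho$ is odd and equals $(1-|s-1|)_+$ for $s\ge0$. Also $\chi(s)=\int_{|s|}^\infty\varrho$ and $\chi(0)=1$. Put $R(\lambda,\mu)=\Psi(\lambda)-\Psi(\mu)-(\lambda-\mu)\Psi'(\mu)$. For $t_0>0$,

$$
\Psi[\lambda,\mu]=\int_{t_0}^\infty\varrho\Big(\frac{\lambda-\mu}t\Big)\big(\Psi(\lambda)-\Psi(\mu)\big)\frac{dt}{t^2}
+\int_0^{t_0}\varrho\Big(\frac{\lambda-\mu}t\Big)R(\lambda,\mu)\frac{dt}{t^2}
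+\chi\Big(\frac{\lambda-\mu}{t_0}\Big)\Psi'(\mu). \tag{8}
$$

For $\lambda\ne\mu$, this follows from the substitution $s=|\lambda-\mu|/t$. For $\lambda=\mu$, it follows from $\varrho(0)=0$.

Now write
$$
\varrho\Big(\frac{\lambda-\mu}t\Big)=\frac1t\int\psi\Big(\frac{\lambda-u}t\Big)\varphi\Big(\frac{\mu-u}t\Big)du,
$$
and let $\bar u$ be the point of $\mathcal I$ nearest to $u$. Where the integrand is nonzero, $|\lambda-\bar u|\le t$ and $|\mu-\bar u|\le t$. Inside this integral we use
$$
\begin{aligned}
\Psi(\lambda)-\Psi(\mu)&=\big(\Psi(\lambda)-\Psi(\bar u)\big)+\big(\Psi(\bar u)-\Psi(\mu)\big),\\
R(\lambda,\mu)&=R(\lambda,\bar u)+R(\bar u,\mu)+(\lambda-\bar u)\big(\Psi'(\bar u)-\Psi'(\mu)\big).
\end{aligned}
$$
Each summand is a function of $(\lambda,u)$ times a function of $(\mu,u)$. By (7), it contributes at most twice the product of the bounds on its two factors. So the first two kernels in (8), without the weight $t^{-2}$, have $*$-norm at most $4\min\{A_1t,2A_0\}$ and $4A_2t^2$. By (7) again, the last term has $*$-norm at most $2A_1$. Integrating,
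$$
\|\Psi[\cdot,\cdot]\|_*\le4A_1\Big(1+\ln_+\frac{2A_0}{A_1t_0}\Big)+4A_2t_0+2A_1.
$$
Take $t_0=A_1/A_2$. ∎

**GTConv filter stability.** Let $G$ be a response satisfying Definitions 1 and 2. Letting $\mu\to\lambda$ in Definition 1 gives $\|\lambda G'(\lambda)\|\le C$. Consider the following conditions on $\mathcal I$:

$$
\text{(R1)}\quad\|G'\|\le M,\ \ \|(\lambda G)''\|\le(2+C)M;\qquad\qquad\text{(R2)}\quad\|G''\|\le M^2.
$$

Let $H$ and $\hat H$ be the filter matrices on $S$ and $\hat S$. Since $\hat P_\lambda(\hat S-S)P_\mu=(\lambda-\mu)\hat P_\lambda P_\mu$, equation (3) gives
$$
\hat H-H=\sum_{\lambda,\mu}G[\lambda,\mu]\otimes\hat P_\lambda(\hat S-S)P_\mu. \tag{9}
$$
Under (R1) and (R2), Lemma 2 yields $\|G[\cdot,\cdot]\|_*\le(10+4\ln2)M\le13M$. Therefore
$$
\|\hat H-H\|\le13M\|\hat S-S\|. \tag{10}
$$

For a relative perturbation, $\hat S-S=\hat SE+ES-(\hat S-S)E$, and the last term has norm at most $2\epsilon^2$. So (9) gives
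$$
\|\hat H-H\|\le\epsilon\,\big\|(\lambda+\mu)G[\lambda,\mu]\big\|_*+2\epsilon^2\,\|G[\cdot,\cdot]\|_*. \tag{11}
$$
Put $G_\circ=G-G(0)$ and $\Psi=\lambda G_\circ$. Passing to $\lambda G$ is a standard device for relative perturbations [11]. We have
$$
(\lambda+\mu)G[\lambda,\mu]=2\Psi[\lambda,\mu]-G_\circ(\lambda)-G_\circ(\mu). \tag{12}
$$

Assume (R1) and let $c=\min\{C,M\}$. Definition 2, Definition 1 with $\mu=0$, and (R1) give $\|G_\circ\|\le\min\{2,2C,M\}\le2c$. Hence $\|\Psi'\|\le3c$.

For $C<\infty$, apply Lemma 2 with $A_0=2\min\{1,C\}$, $A_1=3c$ and $A_2=(2+C)M$. Then $2A_0A_2\le12CM$, so $2A_0A_2/A_1^2\le\frac43e^{|\ln(M/C)|}$. By (12),
$$
\big\|(\lambda+\mu)G[\lambda,\mu]\big\|_*\le6c\Big(10+4\ln\tfrac43+4|\ln\tfrac MC|\Big)+4c\le24c\Big(3+|\ln\tfrac MC|\Big). \tag{13}
$$

If (R2) also holds and $C\ge M$, take instead $A_0=\min\{2,M\}$, $A_1=3M$ and $A_2=2M+M^2$. Then $2A_0A_2\le8M^2<A_1^2$, and the left side of (13) is at most $64M$. So (R1) and (R2) together give, for every $C$,
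$$
\|\hat H-H\|\le24\Lambda(M)\,\epsilon+26M\epsilon^2. \tag{14}
$$
Under (R1) alone we use (11) and (13). In that case $\|G[\cdot,\cdot]\|_*$ is finite by Lemma 2 and depends only on the polynomial $G$.

Finally, suppose Definitions 1 and 2 hold on window $W$, and let $M\ge\kappa(m+1)$. If $m\le W-1$, Lemma 1 gives $\|G_m'\|\le M$ and $\|\lambda G_m''\|\le CM$. If $m\le W-2$, it also gives $\|G_m''\|\le M^2$. Thus
$$
m\le W-1\ \Rightarrow\ G_m\text{ satisfies (R1)},\qquad m\le W-2\ \Rightarrow\ G_m\text{ satisfies (R1) and (R2)}. \tag{15}
$$

**Encoder stability.** All filters are causal. With pure downsampling, output sample $j$ of an encoder layer therefore depends only on the filtered and input samples with index at most $r(j-1)+1$. The last latent sample has index $T/q$. Iterating, the latent representation depends only on the first $m_1=T-q+1$ output samples of the first filter bank.

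We may therefore set the remaining $q-1$ samples to zero, on both graphs, without changing $\Phi$. By causality, the first bank then acts as a bank on window $m_1$. For $\ell\ge2$, put $m_\ell=T_\ell\le T/r$.

If $q\ge3$, every $m_\ell$ is at most $T-2$, because either $r=2$ and $T\ge4$, or $r\ge3$ and $T\ge3$. If $q=2$, every $m_\ell$ is at most $T-1$. So (15) applies in every layer with $W=T$.

**GTConvAE stability.** A bank whose filters have norm at most $\eta$ has norm at most $\eta\sqrt{F_\ell F_{\ell-1}}$. The product of these square roots over all layers is at most $F^{L-1}$. Downsampling is $\gamma$-Lipschitz, upsampling is an isometry, $\sigma$ is 1-Lipschitz, and all three fix zero.

Replace $S$ by $\hat S$ one layer at a time. If each filter in layer $\ell$ changes by at most $\eta_\ell$, the triangle inequality gives
$$
\|\Phi(\mathbf x;S)-\Phi(\mathbf x;\hat S)\|\le\gamma^{L_e}F^{L-1}\|\mathbf x\|\sum_{\ell=1}^L\eta_\ell. \tag{16}
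$$

For Theorem 1(a), use (10) with $M=\kappa(m_\ell+1)$ in layer $\ell$. Since $L=2L_e\le2^{L_e}\le T$,
$$
\sum_\ell(m_\ell+1)\le\sum_\ell(T_\ell+1)\le T+\frac{2T}{r-1}+L\le4T,
$$
which proves (4). For (b), use (14) with $M=\kappa T$. For (c), use (11) and (13) with $M=\kappa T$. ∎

*Proof of Corollary 1.* For (i), use (15) with $W=T+2$ and $m_\ell=T_\ell$, and then (16).

For (ii), Markov's inequality gives $\max_{\mathcal I}\|P'\|\le2d^2\max_{\mathcal I}\|P\|$ for matrix polynomials of degree at most $d$, by applying the scalar inequality to $y^\top Pv$. Applied to $G$, $G'$ and $\lambda G'$, it yields (R1) and (R2) with $M=2d^2$. Now use (14) and (16). ∎

## B Optimality proof

The upper bounds in Theorem 2 follow from Theorem 1, since $\kappa=1$, $L\le2\log_2q$ and $\|\hat S-S\|\le2\epsilon$. We prove the lower bounds.

Logarithmic losses for scalar Lipschitz functions are classical [9]. We need a holomorphic example with control of its scales, which the next lemma provides.

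**Lemma 3.** *There is an absolute constant $Q\ge10$ with the following property. For each $n\ge2$ there are $N=2^n$ distinct points $\xi_\omega\in[-\frac18,\frac18]$ and a function $f$, holomorphic near the closed upper half-plane, which satisfies there*
$$
|f|\le1,\qquad|f'(w)|\le(1+\operatorname{Im}w)^{-2},\qquad|f''|\le Q^{3n}.
$$
*If $0\le\eta\le Q^{-2n}$ and $|Y_{\omega\omega'}-f[\xi_\omega+i\eta,\xi_{\omega'}+i\eta]|\le\frac15$ for all $\omega,\omega'$, then some real symmetric $X$ with $\|X\|\le1$ satisfies*
$$
\Big|\sum_{\omega,\omega'}X_{\omega\omega'}Y_{\omega\omega'}\Big|\ge\frac{N(n-1)}{10}.
$$

*Proof.* For a word $\nu\in\{\pm1\}^j$, put $\xi_\nu=\sum_{k\le j}\nu_kQ^{-2k}$ and $\ell_\nu=Q^{-2j-1}$. The indices $\omega$ are the words of length $n$. Define
$$
B_\nu(w)=\frac{w-\xi_\nu-i\ell_\nu}{w-\xi_\nu+i\ell_\nu},\qquad f'(w)=(1-iw)^{-2}\prod_{0\le|\nu|<n}B_\nu(w),\qquad f(i\infty)=0.
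$$
For $\operatorname{Im}w\ge0$ we have $|B_\nu|\le1$, with equality on the real line, and
$$
|B_\nu-1|\le\frac{2\ell_\nu}{|w-\xi_\nu|},\qquad|B_\nu+1|\le\frac{2|w-\xi_\nu|}{\ell_\nu},\qquad|B_\nu'|\le\frac{2\ell_\nu}{\max\{\ell_\nu,|w-\xi_\nu|\}^2}. \tag{17}
$$
The bound on $f'$ follows, and vertical integration gives $|f|\le1$. Also $|f''|\le2+2^{n+1}Q^{2n-1}\le Q^{3n}$.

Fix $\nu$ of length $j\le n-2$, and let $V=\{\operatorname{Im}w\ge0,\ |w-\xi_\nu|\le3Q^{-2j-2}\}$. This half-disc contains $\xi_\omega+i\eta$ for every $\omega$ extending $\nu$. All implied constants below are absolute.

First consider the words $\mu$ that are not strict extensions of $\nu$. The prefixes of $\nu$, including $\nu$, contribute $O(Q^{2j+1})$ to $\sum|B_\mu'|$. There are $2^{p-k}$ words of length $p$ that first differ from $\nu$ at position $k\le j$, and their points $\xi_\mu$ are at distance at least $Q^{-2k}$ from $V$. On $V$ they contribute at most
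$$
\sum_{k\le j}\sum_{p\ge k}2^{p-k+1}Q^{-2p-1+4k}=O(Q^{2j-1}).
$$
So the product of all these factors equals $\vartheta+O(1/Q)$ on $V$, where $\vartheta$ is its unimodular value at $\xi_\nu$. Also $(1-iw)^{-2}=1+O(Q^{-2})$ on $V$.

Now let $\omega,\omega'$ extend $\nu$ and first differ at position $k\in\{j+1,j+2\}$. The divided difference is the mean of $f'$ over a horizontal segment in $V$ of length at least $Q^{-2k}$. By (17) and $|B_\mu-1|\le2$, we have $|B_\mu-1|\le2(\ell_\mu/|w-\xi_\mu|)^{1/2}$. Its mean over the segment is at most $6Q^k\ell_\mu^{1/2}$. The extensions of $\nu$ of length at least $k$ thus change the mean by at most
$$
\sum_{p\ge k}2^{p-j}\cdot6Q^{k-p-1/2}=O(Q^{-1/2}).
$$
If $k=j+1$, no other factor remains. If $k=j+2$, two words of length $j+1$ remain. By (17), on the segment the common prefix of $\omega,\omega'$ gives $-1+O(1/Q)$ and its sibling gives $1+O(1/Q)$. Hence
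$$
f[\xi_\omega+i\eta,\xi_{\omega'}+i\eta]=(-1)^{k-j-1}\vartheta+O(Q^{-1/2}).
$$

Average $\omega_{j+1}\omega'_{j+1}f[\xi_\omega+i\eta,\xi_{\omega'}+i\eta]$ over all ordered pairs extending $\nu$. Half of the pairs have $k=j+1$ and a quarter have $k=j+2$. Each of these gives $-\vartheta+O(Q^{-1/2})$. The remaining quarter give values of modulus at most one. For $Q$ large, the average therefore has modulus at least $2/5$. The corresponding average for $Y$ has modulus at least $1/5$.

Let $\psi_\nu(\omega)=2^{-(n-j)/2}\omega_{j+1}$ for $\omega$ extending $\nu$, and zero otherwise. These Haar vectors are orthonormal, and we have shown that $|\psi_\nu^\top Y\psi_\nu|\ge2^{n-j}/5$. Summing over $|\nu|\le n-2$ gives at least $N(n-1)/5$. The real parts or the imaginary parts account for half of this sum. Take $X=\sum_\nu\pm\psi_\nu\psi_\nu^\top$ with the corresponding signs. ∎

**Reduction to one filter.** Let the first filter be $h$ and set all others to $1$. Then $\Phi(\mathbf x;S)=U\sigma\big((D\otimes I)h(S_\diamond)\mathbf x\big)$, where $D$ keeps the samples $1,q+1,\dots,T-q+1$ and $U$ is an isometry. Since $\sigma(y)-\sigma(-y)=y$, the inputs $\pm\mathbf x$ show that $2\Gamma$ is at least the norm of the $\epsilon$-derivative of $(D\otimes I)h(S_\diamond)$.

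Take $S=\operatorname{diag}(\lambda_\omega)$ with $\lambda_\omega\in[\frac12,1)$. Any orthogonal conjugate of $S$ gives the same norm. For symmetric $X$ with $\|X\|\le1$, the matrix $E=\int_0^\infty e^{-tS}Xe^{-tS}dt$ satisfies $SE+ES=X$ and $\|E\|\le1$. The derivative then has blocks $X_{\omega\omega'}DG_T[\lambda_\omega,\lambda_{\omega'}]$, as one checks on monomials. Test it on $y\otimes\mathbf 1$ and $v\otimes\mathbf 1$, where $y$ and $v$ may be complex. This gives
$$
\Gamma\ge\frac1{2N\|y\|\|v\|}\Big|\sum_{\omega,\omega'}X_{\omega\omega'}\,y^*DG_T[\lambda_\omega,\lambda_{\omega'}]v\Big|. \tag{18}
$$

Below, $m=T-q+1\ge T/2$ and $\Omega=\{w\in\mathbb C:\operatorname{dist}(w,[-1,1])\le1\}$. We have $G_T=\sum_{j<T}c_jJ_T^j$ with $c_j=h^{(j)}/j!$ and $c_j'=(j+1)c_{j+1}$.

**The bound $\Gamma\ge\min\{C,T\}/20$.** On the unit circle, let $\varphi(e^{i\theta})=(1-2|\theta|/\pi)_+$ for $|\theta|\le\pi$. Its Fourier coefficients are nonnegative and sum to one, and $\hat\varphi(0)=1/4$. The function
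$$
g(z)=\frac1{2\pi i}\oint\frac{\varphi(\zeta)\zeta^m}{\zeta-z}\,d\zeta
$$
is holomorphic off the closed right semicircle. It equals $\sum_{k\ge0}\hat\varphi(k-m)z^k$ for $|z|<1$ and $-\sum_{k<0}\hat\varphi(k-m)z^k$ for $|z|>1$. Hence $|g|\le1$ and $g^{(m)}(0)/m!=1/4$.

The function $g(w-1)$ is holomorphic in the interior of $\Omega$ and real on its real part. By dilation and Runge's theorem, it is a locally uniform limit there of real polynomials bounded by one on $\Omega$. So there is such a polynomial $h$ with $c_m(\lambda_1)\ge1/5$ at some $\lambda_1\in[\frac12,1)$.

This filter is normalized on every window. Lemma 1 gives $\|G_T'\|\le T$, so $\min\{1,C/T\}\,h$ satisfies both definitions on window $T$. Apply (18) with $N=1$, $X=1$, $v$ the impulse at time $1$, and $y$ selecting time $m$. Since $c_{m-1}'(\lambda_1)\ge m/5\ge T/10$, the bound follows.

**The factor $\ln(T/C)$ for $C\le T$.** Put $\tau=1/(10C)$ and $\alpha=8+\ln q$. Let $n\ge2$ satisfy $Q^{2n}\le T/(10\alpha C)$. With $f$ from Lemma 3, set
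$$
g(w)=C\tau\,f\Big(\frac{w-\frac34+i}\tau\Big),\qquad h_0(w)=\tfrac14\big(g(w)+\overline{g(\bar w)}\big).
$$
The function $h_0$ is holomorphic near $\Omega$, with $|h_0|\le1/20$ and $|h_0'|\le C/2$ on $\Omega$. Runge's theorem gives a real polynomial $h$ with $|h|\le1$ and $|h'-h_0'|\le C/100$ on $\Omega$. Since $|h'|\le C$ on $\Omega$, this filter satisfies both definitions on every window.

Let $\lambda_\omega=\frac34+\tau\xi_\omega$, $\theta=e^{-\alpha/T}$ and $\zeta=-i\theta$. Then $\eta=(1-\theta)/\tau\le Q^{-2n}$. Fix $\omega,\omega'$ and put $\phi(z)=h[\lambda_\omega+z,\lambda_{\omega'}+z]$. We have $\phi(J_T)=G_T[\lambda_\omega,\lambda_{\omega'}]$ and $|\phi|\le C$ on the unit disc. The conjugate term in $h_0$ evaluates $f'$ at height at least $10$, where $|f'|\le0.01$. Adding the approximation error,
$$
\Big|\frac4C\phi(\zeta)-f[\xi_\omega+i\eta,\xi_{\omega'}+i\eta]\Big|\le0.05. \tag{19}
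$$

Index time by $t=0,\dots,T-1$, and let $v_t=\zeta^{-t}$ and $y=Dv$. Causal convolution with the coefficients of $\phi$ multiplies the two-sided sequence $(\zeta^{-t})_{t\in\mathbb Z}$ by $\phi(\zeta)$, and it has norm at most $C$ on $\ell^2(\mathbb Z)$. The part of this sequence with $t<0$ has squared norm $1/(e^{2\alpha/T}-1)\le T/(2\alpha)$. Hence
$$
\|\phi(J_T)v-\phi(\zeta)v\|\le C\sqrt{T/(2\alpha)}.
$$
At least $T/(3q)$ retained instants have $t\ge T/2$, so $\|y\|^2\ge e^\alpha T/(3q)$. Therefore
$$
\Big|\frac{y^*D\phi(J_T)v}{\|y\|^2}-\phi(\zeta)\Big|\le C\sqrt{\frac{3qe^{-\alpha}}{2\alpha}}\le\frac C{100}.
$$

Together with (19), this shows that Lemma 3 applies to
$$
Y_{\omega\omega'}=\frac{4}{C\|y\|^2}\,y^*DG_T[\lambda_\omega,\lambda_{\omega'}]v.
$$
Also $\|v\|^2\le qe^{2\alpha q/T}\|y\|^2\le qe^\alpha\|y\|^2$. So (18) gives
$$
\Gamma\ge\frac{C(n-1)}{80\sqrt{qe^\alpha}}.
$$
Take the largest admissible $n$. If there is none, $T/C$ is bounded in terms of $q$ and the bound $\Gamma\ge C/20$ suffices. In both cases $\Gamma\gtrsim_qC(1+\ln(T/C))$.

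**The cases $q=1$ and $q=2$.** Apply Lemma 3 with $\eta=0$ and $Y=f[\cdot,\cdot]$. One of $f_0=\operatorname{Re}f$ and $f_0=\operatorname{Im}f$, taken on the real line, satisfies
$$
\Big|\sum_{\omega,\omega'}X_{\omega\omega'}f_0[\xi_\omega,\xi_{\omega'}]\Big|\ge\frac{N(n-1)}{20}. \tag{20}
$$
Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[-\frac12,\infty)$, with $|\chi'|\le3$ and $|\chi''|\le100$. Put $\tau=1/(4T)$, $\lambda_\omega=1-\tau+\tau\xi_\omega$, and
$$
u(\lambda)=\frac\tau{10}\,(\chi f_0)\Big(\frac{\lambda-1+\tau}\tau\Big).
$$
Then $|u|\le0.4$, $|u'|\le0.4$ and $|u''|\le0.4\,TQ^{4n}$. Also $u[\lambda_\omega,\lambda_{\omega'}]=f_0[\xi_\omega,\xi_{\omega'}]/10$.

Let $\rho=1$ if $q=1$, and $\rho=T-1$ if $q=2$. Define a smooth $h$ on $[-1,1]$ by requiring $c_{m-1}=\rho u$ and $h=0$ on $[-1,1-2\tau]$. Then $c_{T-1}=u$ if $q=1$, and $c_{T-1}=u'$ if $q=2$. Integrating $c_j'=(j+1)c_{j+1}$ over an interval of length $2\tau$ gives $\max|c_j|\le\frac12\max|c_{j+1}|$ for $j<T$. Consequently,
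$$
\|G_T\|\le2\max|c_{T-1}|\le0.8,\qquad\|G_T'\|\le2T\max|c_T|=2\max|c_{T-1}'|.
$$
The last quantity is at most $0.8$ if $q=1$. If $q=2$, it is at most $0.8\,C$ provided $Q^{4n}\le C/T$.

Approximate $h$ in $C^T[-1,1]$ by a real polynomial, closely enough to satisfy both definitions and to retain half of the sum obtained from (20). Apply (18) with $v$ the impulse at the first instant and $y$ selecting the $m$-th instant. We obtain
$$
\Gamma\ge\rho(n-1)/800.
$$
For $q=1$, $n$ is arbitrary, so $\Gamma=\infty$. For $q=2$ and $C\ge T$, combining this with $\Gamma\ge T/20$ gives $\Gamma\gtrsim T(1+\ln(C/T))$. This is infinite when $C=\infty$. Theorem 2 is proved. ∎

*Proof of Proposition 1.* The normal temporal shift has a unit eigenvector $v$ with nonzero first entry, so $Dv\neq0$. Let $z_0$ be its eigenvalue. Let $\Sigma$ be the union of the segments $z+[-1,1]$ over all temporal eigenvalues $z$. This set is a finite disjoint union of horizontal segments and is symmetric about the real axis.

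With $f_0$ as in (20), consider on $\Sigma$ the function $\frac12f_0(\operatorname{Re}w-\operatorname{Re}z_0-\frac34)$. It and its derivative along $\Sigma$ are bounded by $\frac12$. Apply the Weierstrass theorem on each segment, then Runge's theorem, and symmetrize. This approximates the function in $C^1(\Sigma)$ by real polynomials $h$. By normality, close approximants satisfy both definitions with $C=1$.

We have $G_T(\lambda)v=h(\lambda+z_0)v$. Use (18) with $\lambda_\omega=\frac34+\xi_\omega$ and $y=Dv$. Then (20) gives $\Gamma\ge\|Dv\|(n-1)/160$ for every $n\ge2$. ∎
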